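\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Computational Limits of Regularization via Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under affine decision rules, Wasserstein distributionally robust optimization (DRO) reduces to a one-dimensional worst-case problem for every decision criterion. Wu, Li and Mao showed that for many criteria it reduces further to norm regularization, and so costs no more than the nominal problem. We determine how far this tractability extends. Consider a type-$p$ ball with $1<p<\infty$ and the law-invariant convex risk measures that satisfy their main assumption with constant $\lambda$. The number of nominal risk evaluations needed to compute the worst-case risk, up to a small relative error $\delta$ in the radius, is
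$\lambda^{\Theta(1/\sqrt{(p-1)\delta})}$,
with universal constants in the exponent. The upper bound comes from a convex surrogate built on one list of perturbations that serves all criteria and all data. The lower bound holds for randomized algorithms and on every data set. The obstruction persists for coherent risk measures whose nominal problem is an explicit linear program: the robust problem is NP-hard, the exponent above is optimal under the Exponential Time Hypothesis, and, unconditionally, there is no exact semidefinite reformulation of polynomial size. Deciding whether a given coherent risk measure has an exact regularization equivalent is coNP-hard.

\medskip
\noindent\textbf{Key-words}: distributionally robust optimization, Wasserstein metrics, regularization, risk measures, oracle complexity
\end{abstract}

\section{Introduction}
Many problems in classification, regression and portfolio selection can be written as
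\begin{equation}\label{eq-nominal}
\inf_{\bb\in\mathcal D}\rho^{G_0}(\bb^\top\mathbf X).
\end{equation}
Here $\mathbf X$ is a random vector in $\R^n$ with distribution $G_0$, usually the empirical distribution of $N$ observations, and the criterion $\rho$ assigns a number to the distribution of $\bb^\top\mathbf X$. Guarding against all distributions in the type-$p$ Wasserstein ball $\mathcal B_p(G_0,\epsilon)$ leads to
\begin{equation}\label{eq-robust}
\inf_{\bb\in\mathcal D}R_\rho(\bb,\epsilon),\qquad
R_\rho(\bb,\epsilon):=\sup_{F\in\mathcal B_p(G_0,\epsilon)}\rho^F(\bb^\top\mathbf X).
\end{equation}

\citet{WLM} prove generalization bounds for \eqref{eq-robust} with an arbitrary criterion. For a long list of criteria they also prove the regularization identity
\begin{equation}\label{eq-reg}
R_\rho(\bb,\epsilon)=\rho^{G_0}(\bb^\top\mathbf X)+C\epsilon\|\bb\|_*\quad\text{for all }G_0,\ \bb,\ \epsilon,
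\end{equation}
which makes \eqref{eq-robust} as easy as \eqref{eq-nominal}. Within three families of criteria, their Theorems 3--5 list all loss functions for which \eqref{eq-reg} holds. They close by calling for efficient methods in the remaining cases.

These impossibility theorems exclude one formula. They leave open that another regularizer, a compact conic program or a good algorithm makes \eqref{eq-robust} about as easy as \eqref{eq-nominal} for every convex criterion. This is plausible, since the outer problem is convex and the inner one concerns distributions on the real line. We show that it is false for every $p\in(1,\infty)$, and we determine the best approximation scheme that can take its place.

\subsection*{Related Work}
\emph{From the perspective of Wasserstein DRO.} Exact regularization is studied by \citet{W14}, \citet{WLM} and \citet{CLT24}, and for quantile regression by \citet{ZMW26}. Recent solution methods treat a single distortion riskmetric \citep{LWW26} or an expected loss \citep{CFS26}. For general convex risk measures, dual formulas for the worst case are known \citep{W14,R24}, but they contain a maximization over the dual set. The closed form of \citet{L18} for moment ambiguity contains the same maximization, as a constant to be computed offline. Worst-case expectations of general multivariate losses are known to be hard \citep[see][]{KSW24}. We know of no earlier computational lower bound for \eqref{eq-robust} with a convex criterion, where the hardness has to come from $\rho$ alone.

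\emph{From the perspective of norm maximization.} Maximizing a norm over a general convex body is hard, both for explicit polytopes \citep{BGKL90} and for oracles \citep{BGK01}. Law invariance confines us to sets of monotone functions, where the complexity is different. Nets of sorted vectors in $\R^d$ are used to approximate symmetric norms by \citet{ANNRW17}, \citet{CS19} and \citet{KMS23}; the last of these states the size $(d/\delta)^{O(1/\delta)}$. We borrow the idea of enumerating sorted vectors. For our problem the exponent drops to order $1/\sqrt\delta$, and we prove that it drops no further.

\subsection*{Recap of Contributions and Implications}
\begin{enumerate}
\item Every convex criterion satisfying Assumption 1 of \citet{WLM} has an approximate regularization equivalent, which is a maximum of nominal risks (Theorem \ref{th-upper}).
\item The number of terms is optimal among all algorithms, up to a universal constant in the exponent, jointly in $\lambda$, $p$ and $\delta$ (Theorem \ref{th-oracle}).
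\item A complete description of the criterion does not help, and no compact semidefinite reformulation exists. Unless P\,=\,NP, the classification theorems of \citet{WLM} have no efficiently checkable extension to coherent risk measures (Theorems \ref{th-explicit} and \ref{th-sdp}).
\end{enumerate}

\section{Wasserstein DRO Model with a Convex Criterion}\label{sec-model}
Fix $p\in(1,\infty)$ and let $q=p/(p-1)$. Random variables are defined on $(0,1)$ with Lebesgue measure, $\ip fg=\int_0^1fg$, and $F_Z^{-1}$ is the quantile function of $Z$. The ball $\mathcal B_p(G_0,\epsilon)$ is defined from a norm $\|\cdot\|$ on $\R^n$ with dual norm $\|\cdot\|_*$, and $G_0$ has a finite $p$th moment. Let $z_{\bb}$ be the quantile function of $\bb^\top\mathbf X$ under $G_0$.

By Proposition 1 of \citet{WLM}, a binary label can be absorbed into $\mathbf X$, and the distributions of $\bb^\top\mathbf X$ over $\mathcal B_p(G_0,\epsilon)$ form a one-dimensional type-$p$ ball of radius $\epsilon\|\bb\|_*$. Hence, for law-invariant $\rho$,
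\begin{equation}\label{eq-oned}
R_\rho(\bb,\epsilon)=\sup\{\rho(z):\ z\text{ nondecreasing},\ \|z-z_{\bb}\|_p\le\epsilon\|\bb\|_*\}.
\end{equation}
The following is their Assumption 1, read on $L^p$. Under it, their generalization radius does not deteriorate with $p$.

\begin{assumption}\label{ass}
For all $Z\in L^p$ and $\epsilon\ge0$,
$\ \sup_{|V|\le\lambda\epsilon}\rho(Z+V)\ge\sup_{V\in L^p,\,\|V\|_1\le\epsilon}\rho(Z+V)$.
\end{assumption}

Let $\mathcal R_\lambda$ be the class of continuous, convex, law-invariant $\rho:L^p\to\R$ that satisfy Assumption \ref{ass}. The class grows with $\lambda$, and we take $\lambda\ge2$. A \emph{convex risk measure} is also monotone and translation invariant. It is \emph{coherent} if it is positively homogeneous as well. A law-invariant convex risk measure that is $\lambda$-Lipschitz in $L^1$ belongs to $\mathcal R_\lambda$: take $V=\lambda\epsilon$ on the left. The class also contains non-monotone criteria, such as $\CVaR_\alpha(|Z|)$ with $1/(1-\alpha)\le\lambda$.

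\begin{proposition}\label{prop-dual}
For $\rho\in\mathcal R_\lambda$ there is a set $\mathcal A$ of pairs $(\sigma,\pi)$, with $\pi\in\R$, $\sigma$ nondecreasing and $\|\sigma\|_\infty\le\lambda\|\sigma\|_1$, such that
\begin{equation}\label{eq-kusuoka}
\rho(Z)=\sup_{(\sigma,\pi)\in\mathcal A}\big\{\ip\sigma{F_Z^{-1}}-\pi\big\}.
\end{equation}
If $\rho$ is monotone, all $\sigma$ can be taken nonnegative. For any representation of this form,
\begin{equation}\label{eq-dual}
R_\rho(\bb,\epsilon)=\sup_{(\sigma,\pi)\in\mathcal A}\big\{\ip\sigma{z_{\bb}}-\pi+\epsilon\|\bb\|_*\|\sigma\|_q\big\}.
\end{equation}
\end{proposition}

Apart from the bound on $\sigma$, this is known: \eqref{eq-kusuoka} is a representation of Kusuoka type \citep{K01}, and \eqref{eq-dual} is the dual formula mentioned above.

The radius is a tuning parameter, so we measure accuracy by a relative change in the radius.

\begin{definition}
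A \emph{$\delta$-estimate} is a number in $[R_\rho(\bb,(1-\delta)\epsilon),\,R_\rho(\bb,\epsilon)]$. A \emph{$\delta$-solution with tolerance $\zeta$} is a point $\widehat\bb\in\mathcal D$ with $R_\rho(\widehat\bb,(1-\delta)\epsilon)\le\inf_{\bb\in\mathcal D}R_\rho(\bb,\epsilon)+\zeta$.
\end{definition}

Our bounds are expressed through
\[
\kappa:=\frac{\log\lambda}{\sqrt{(p-1)\delta}}=\frac{q\log\lambda}{\sqrt{pq\delta}}.
\]

\section{An Approximate Regularization Perspective}\label{sec-upper}
For a translation-invariant criterion, \eqref{eq-reg} says that the worst-case risk is the nominal risk of $z_{\bb}+C\epsilon\|\bb\|_*$. For a general convex criterion we replace the constant $C$ by a function of the quantile level, chosen from a fixed finite list.

\begin{theorem}\label{th-upper}
There is a universal constant $C_0$ with the following property. For $p\in(1,\infty)$, $\lambda\ge2$ and $0<\delta\le1/(pq)$, there is an explicit set $\mathcal V$ of at most $p\,e^{C_0\kappa}$ nondecreasing step functions such that, for all $\rho\in\mathcal R_\lambda$, $n$, $G_0$ and $\epsilon\ge0$, the function
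\[
\widetilde R_\rho(\bb,\epsilon):=\max_{v\in\mathcal V}\rho\big(z_{\bb}+\epsilon\|\bb\|_*v\big)
\]
is convex in $\bb$ and satisfies
\[
R_\rho(\bb,(1-\delta)\epsilon)\le\widetilde R_\rho(\bb,\epsilon)\le R_\rho(\bb,\epsilon),\qquad\forall\bb\in\R^n.
\]
For the monotone criteria in $\mathcal R_\lambda$, a set of $e^{C_0\kappa}$ functions suffices.
\end{theorem}

Each $v$ has $O(\kappa)$ steps. For empirical $G_0$, each term is therefore the risk of a distribution with $N+O(\kappa)$ atoms. A minimizer of $\widetilde R_\rho$ is a $\delta$-solution with tolerance zero. Moreover, a generalization bound for \eqref{eq-robust} at radius $\epsilon$ holds for $\widetilde R_\rho$ at radius $\epsilon/(1-\delta)$.

The exponent arises as follows. By \eqref{eq-dual}, we need for each $\sigma$ some $v\in\mathcal V$ that nearly attains equality in H\"older's inequality. If $|\sigma|^{q/2}$ is approximated within $\eta$ in $L^2$ from the correct side, the loss is only $O(\eta^2/(pq))$. Monotonicity lets us describe such an approximation with $O(q\log\lambda/\eta)$ bits.

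\section{Lower Bounds}\label{sec-lower}
\subsection{The case of black-box criteria}
An \emph{oracle} for $\rho$ receives any $Z\in L^p$ and returns $\rho(Z)$ together with a subgradient of $\rho$ at $Z$. An algorithm may be adaptive and randomized, and may compute without limit between queries. It must succeed with probability at least $2/3$ for every oracle of every criterion in the stated class.

\begin{theorem}\label{th-oracle}
There is a universal $c_0>0$ such that, for $p\in(1,\infty)$, $\lambda\ge2$ and $0<\delta\le10^{-9}/(pq)$, each of the following tasks requires at least $e^{c_0\kappa}$ queries in the worst case.
\begin{itemize}
\item[(i)] Computing a $\delta$-estimate for the convex risk measures in $\mathcal R_\lambda$. This holds for every fixed $G_0$, $\bb\ne\mathbf 0$ and $\epsilon>0$.
\item[(ii)] Computing a $\delta$-solution with tolerance $\delta/4$ for the coherent risk measures in $\mathcal R_\lambda$. This holds for an instance with $n=N=1$, $\mathcal D=[0,1]$ and $\epsilon=1$.
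\end{itemize}
\end{theorem}

In this range, Theorems \ref{th-upper} and \ref{th-oracle} show that the query complexity of a $\delta$-estimate for convex risk measures is
\[
\lambda^{\Theta(1/\sqrt{(p-1)\delta})}.
\]
Adaptivity, randomness and subgradients improve on the fixed list $\mathcal V$ by at most a constant factor in the exponent. In the instances for (i), $R_\rho$ is proportional to $\epsilon$, so a $\delta$-estimate there is simply a lower estimate with relative error $\delta$.

\begin{remark}
The constant $\lambda$ enters the generalization radius of \citet[Theorem 2]{WLM} linearly. Its computational cost is a polynomial whose degree grows as $\delta\to0$. Letting $\lambda\to\infty$ shows that without Assumption \ref{ass} no finite number of queries suffices.
\end{remark}

\subsection{The case of explicitly given criteria}
One may suspect that Theorem \ref{th-oracle} only reflects the hiding of $\rho$ behind an oracle. We therefore turn to a fully described class.

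\begin{example}[Polyhedral CVaR mixtures]\label{ex-poly}
Let $\CVaR_\alpha(Z)=(1-\alpha)^{-1}\int_\alpha^1F_Z^{-1}$. Given levels $\alpha_1,\dots,\alpha_K\in[0,1)$ and a nonempty polytope $W$ of probability vectors, define
\[
\rho(Z)=\max_{w\in W}\sum_{k=1}^Kw_k\CVaR_{\alpha_k}(Z).
\]
This coherent risk measure describes a decision maker whose CVaR weights are known only up to linear constraints. As an input to an algorithm, it is given by rational levels and rational linear inequalities, possibly with auxiliary variables. We write $\mathsf S$ for the bit length of the input. For finitely supported $G_0$ and polyhedral $\mathcal D$, dualizing the maximum and using the minimization formula of \citet{RU02} turns \eqref{eq-nominal} into a linear program of polynomial size.
\end{example}

We also use the higher moment risk measure $H_C(Z)=\inf_{t\in\R}\{t+C\|(Z-t)_+\|_p\}$, $C>1$. It satisfies \eqref{eq-reg} with constant $C$ by Corollary 1(ii) of \citet{WLM}. The Exponential Time Hypothesis (ETH) of \citet{IP01} states that, for some $c>0$, 3-SAT with $\ell$ variables cannot be decided in time $O(2^{c\ell})$.

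\begin{theorem}\label{th-explicit}
Fix a rational $p\in(1,\infty)$. In (i) and (ii), the criterion is a polyhedral CVaR mixture in $\mathcal R_\lambda$, and $n=N=1$.
\begin{itemize}
\item[(i)] Computing a $\delta$-estimate is NP-hard, even if $\lambda=2$ and $1/\delta$ is bounded by a polynomial in $\mathsf S$.
\item[(ii)] Under ETH there is a universal $c_1>0$ such that no algorithm computes a $\delta$-estimate in time $e^{c_1\kappa}\mathsf S^{O(1)}$. This remains true if $\lambda=2$ is fixed and $\delta$ varies, or if a rational $\delta\le10^{-9}/(pq)$ is fixed and $\lambda$ varies.
\item[(iii)] Given a polyhedral CVaR mixture $\rho$ and a rational $C>1$, it is coNP-hard to decide whether the coherent risk measure $\max\{\rho,H_C\}$ satisfies \eqref{eq-reg} with some constant.
\end{itemize}
\end{theorem}

For these criteria, Theorem \ref{th-upper} gives a $\delta$-estimate by solving $e^{O(\kappa)}$ linear programs, which matches (ii). For $p=2$, the proof of (i) also shows that the offline constant $\sup_\sigma\int\sigma^2$ of \citet{L18} is NP-hard to compute.

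The last result needs no complexity hypothesis, and allows unlimited time for finding a reformulation. A \emph{semidefinite lift of size $d$} of a set expresses it as an affine image of an affine slice of the cone of $d\times d$ positive semidefinite matrices. Linear and second-order cone reformulations give such lifts with polynomial overhead.

\begin{theorem}\label{th-sdp}
Fix $p\in(1,\infty)$ and $\epsilon>0$. Let $n=k(k+1)$ with $k$ large, let $\|\cdot\|$ be the maximum norm, and let $\mathcal D$ be the simplex of long-only portfolios. There are a polyhedral CVaR mixture $\rho\in\mathcal R_2$ with $O(n)$ levels and constraints, and a distribution $G_0$ with $n+1$ atoms, such that every semidefinite lift of
\[
\{(\bb,t):\bb\in\mathcal D,\ t\ge R_\rho(\bb,\epsilon)\}
\]
has size $2^{\Omega(n^{1/13})}$.
\end{theorem}

\begin{remark}
The restriction $1<p<\infty$ is necessary. In Example \ref{ex-poly} the functions in \eqref{eq-kusuoka} are $\sigma=\sum_kw_k\id_{(\alpha_k,1)}/(1-\alpha_k)$. Formula \eqref{eq-dual} remains valid for $p\in\{1,\infty\}$ by Proposition 2 of \citet{WLM}. Both $\|\sigma\|_\infty$ and $\|\sigma\|_1$ are linear in $w$, so it is then a linear program. The oracle problem is nevertheless hardest close to $p=1$: at the edge $pq\delta=10^{-9}$ of our range, with $p\le2$, the exponent of $\lambda$ has order $1/\delta$.
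\end{remark}

\section{Conclusion}
The generalization guarantees of Wasserstein DRO with affine rules hold for all criteria, but its tractability fails already for coherent risk measures given by small linear programs. What survives is an approximation scheme, and its exponent is optimal. Our hard criteria are maxima of spectral risk measures. We make no hardness claim for expected losses or rank-dependent expected utility, and we have not optimized the numerical constants.

\appendix
\section{Proofs of Sections \ref{sec-model} and \ref{sec-upper}}
We use the Hardy--Littlewood inequality $\ip QZ\le\ip{F_Q^{-1}}{F_Z^{-1}}$, which is an equality for comonotonic $Q$ and $Z$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop-dual}}]
A continuous convex function on a Banach space with separable dual is Fr\'echet differentiable on a dense set \citep[Chapter 2]{P93}. Let $Z_0$ be such a point for $\rho$, with derivative $Q\in L^q$. For bounded $V_0$ with $\|V_0\|_1\le1$ and $t\downarrow0$, convexity and Assumption \ref{ass} give
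\[
\rho(Z_0)+t\ip Q{V_0}\le\rho(Z_0+tV_0)\le\sup_{|V|\le\lambda t}\rho(Z_0+V)\le\rho(Z_0)+\lambda t\|Q\|_1+o(t).
\]
Hence $\|Q\|_\infty\le\lambda\|Q\|_1$. If $\rho$ is monotone, then $Q\ge0$.

Put $\sigma=F_Q^{-1}$ and $\pi=\ip Q{Z_0}-\rho(Z_0)$, and let $\mathcal A$ collect these pairs. Given $Z$, choose $Z'$ with the law of $Z$ and comonotonic with $Q$. Then
\[
\rho(Z)=\rho(Z')\ge\ip Q{Z'}-\pi=\ip\sigma{F_Z^{-1}}-\pi\ge\ip QZ-\pi=\rho(Z_0)+\ip Q{Z-Z_0}.
\]
Since $\rho$ is locally Lipschitz, the right side tends to $\rho(Z)$ as $Z_0\to Z$. This proves \eqref{eq-kusuoka}.

For \eqref{eq-dual}, insert \eqref{eq-kusuoka} into \eqref{eq-oned} and exchange the suprema. H\"older's inequality gives $\ip\sigma{z-z_{\bb}}\le\epsilon\|\bb\|_*\|\sigma\|_q$. Equality holds when $z-z_{\bb}$ is a suitable nonnegative multiple of $\mathrm{sign}(\sigma)|\sigma|^{q-1}$, and this $z$ is nondecreasing.
\end{proof}

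The first step of the next lemma is the classical bracketing bound for bounded monotone functions, proved by the adaptive partitions of \citet{BS67}. We include it so that $\mathcal V$ is explicit.

\begin{lemma}\label{lm-bracket}
Let $k,J\ge1$ be integers and $\eta=2^{-k}$. There is a family $\Psi$ of at most $2^{25J/\eta}$ nonnegative step functions, each with $O(J/\eta)$ steps, with the following property. For every monotone $\phi\ge0$ with $\|\phi\|_2\le1$ and $\phi^2\le2^J$, there are $\underline\psi,\overline\psi\in\Psi$ with $\underline\psi\le\phi\le\overline\psi$ a.e.\ and $\|\overline\psi-\underline\psi\|_2\le6\eta$.
\end{lemma}

\begin{proof}
We treat nonincreasing $\phi$ and add the reflections at the end.

\textbf{Step 1: functions with values in $[0,1]$.} Let $\omega(I)$ be the oscillation of $\phi$ on an open interval $I$. Starting from $(0,1)$, bisect $I$ whenever $|I|\omega(I)>\eta^2$. Oscillations on disjoint intervals sum to at most one. So at most $\min\{2^d,2^{2k-d}\}$ intervals of length $2^{-d}$ are bisected, and there are fewer than $3/\eta$ bisections in all. The resulting binary tree has at most $3/\eta$ leaves and fewer than $6/\eta$ nodes. There are at most $2^{6/\eta}$ such trees.

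On each leaf, round $\inf\phi$ down and $\sup\phi$ up to multiples of $\eta$. This defines $\underline\psi$ and $\overline\psi$. For a given tree there are at most $2^{4/\eta}$ nonincreasing sequences of such values, so at most $2^{10/\eta}$ functions arise. On a leaf $I$ we have $\overline\psi-\underline\psi\le\omega(I)+2\eta$. Also $\sum_I|I|\omega(I)^2\le\eta^2\sum_I\omega(I)\le\eta^2$. Thus $\|\overline\psi-\underline\psi\|_2\le3\eta$.

\textbf{Step 2: the general case.} Let $B_j=(2^{-j-1},2^{-j})$ for $0\le j<J$, let $B_J=(0,2^{-J})$, and put $h_j=\sup_{B_j}\phi$. For $j<J$ we have $\phi\ge h_j$ on $(2^{-j-2},2^{-j-1})$, so $\sum_{j<J}|B_j|h_j^2\le2$. Also $|B_J|h_J^2\le1$. The positive integers $n_j=\lfloor(J+1)|B_j|h_j^2\rfloor+1$ therefore sum to at most $4(J+1)$. There are at most $2^{4(J+1)}$ such sequences.

Define $\bar h_j>0$ by $|B_j|\bar h_j^2=n_j/(J+1)$. Then $\bar h_j\ge h_j$ and $\sum_j|B_j|\bar h_j^2\le4$. Apply Step 1 to $\phi/\bar h_j$ on each $B_j$, rescaled to unit length. The total squared error is at most $9\eta^2\sum_j|B_j|\bar h_j^2\le36\eta^2$. With reflections, the number of functions is at most $2\cdot2^{(J+1)(4+10/\eta)}\le2^{25J/\eta}$.
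\end{proof}

The next proof bounds the loss in H\"older's inequality by an $L^2$ distance, as in \citet{A08}. Approximating from one side gives the sharp dependence on $p$.

\begin{lemma}\label{lm-net}
Under the conditions of Theorem \ref{th-upper}, there is a set $\mathcal V$ of at most $p\,e^{C_0\kappa}$ nondecreasing functions, each with $O(\kappa)$ steps and $\|v\|_p\le1$, such that
\[
\max_{v\in\mathcal V}\ip\sigma v\ge(1-\delta)\|\sigma\|_q
\]
for every nondecreasing $\sigma$ with $\|\sigma\|_\infty\le\lambda\|\sigma\|_q$. For nonnegative $\sigma$, a set of $e^{C_0\kappa}$ functions suffices.
\end{lemma}

\begin{proof}
For $0\le s\le t$ and $\theta\in(0,1)$, we have
\begin{equation}\label{eq-young}
(1-\theta)s^2+\theta t^2-s^{2-2\theta}t^{2\theta}\le3\theta(t-s)^2.
\end{equation}
Indeed, by homogeneity and continuity we may take $t=1$ and $s>0$. Then $s^{-2\theta}\ge1+2\theta(1-s)$, so the left side is at most $\theta(1-s^2)-2\theta s^2(1-s)=\theta(1-s)^2(1+2s)$.

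Apply Lemma \ref{lm-bracket} with $J=\lceil q\log_2\lambda\rceil$ and with $\eta$ the largest power of two not exceeding $\sqrt{pq\delta}/100$. Then $J/\eta=O(\kappa)$. We may assume $\|\sigma\|_q=1$. Write $\phi=|\sigma|^{q/2}=\phi_++\phi_-$, where $\phi_\pm=(\sigma_\pm)^{q/2}$. Let $\psi_\pm\in\Psi$ be the lower approximations of $\phi_\pm$ if $p\le2$, and the upper ones if $p>2$. For $\psi=\psi_++\psi_-$ we get $\|\psi-\phi\|_2\le12\eta$, and hence $\|\psi\|_2^2\ge3/4$.

If $p\le2$, use \eqref{eq-young} with $(s,t,\theta)=(\psi,\phi,1/q)$. If $p>2$, use it with $(s,t,\theta)=(\phi,\psi,1/p)$. In both cases $\theta\le2/(pq)$, so
\[
\int_0^1|\sigma|\psi^{2/p}\ge\frac1q+\frac{\|\psi\|_2^2}p-\frac6{pq}(12\eta)^2\ge\|\psi\|_2^{2/p}-\frac\delta{10},
\]
where the last step uses Young's inequality. Thus $v_0=(\psi/\|\psi\|_2)^{2/p}$ satisfies $\|v_0\|_p=1$ and $\ip{|\sigma|}{v_0}\ge1-\delta/2$.

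We now attach signs to $v_0$.
\begin{itemize}
\item[(a)] If only nonnegative $\sigma$ are considered, we leave $v_0$ unchanged.
\item[(b)] If $p\le2$, then $\psi_\pm$ vanishes wherever $\sigma_\pm$ does. We give $v_0$ the sign of $\psi_+-\psi_-$, at no loss.
\item[(c)] If $p>2$, we give $v_0(u)$ the sign of $u-u_0$, where $u_0$ lies on a uniform grid of $\lceil(4\lambda/\delta)^q\rceil$ points. For a suitable $u_0$ the sign is wrong only on an interval $I$ with $|I|\le(\delta/(4\lambda))^q$. The loss is at most $2\|\sigma\id_I\|_q\le\delta/2$. The grid has at most $p\,e^{O(\kappa)}$ points, because $q<2$, $\lambda\le e^\kappa$, $1/\delta\le3p\kappa^2$ and $p^q\le ep$.
\end{itemize}
Let $v$ be the nondecreasing rearrangement of the signed function. By the Hardy--Littlewood inequality, $\ip\sigma v\ge1-\delta$. Finally, let $\mathcal V$ consist of the functions obtained in this way from all pairs $(\psi_+,\psi_-)\in\Psi^2$ with nonzero sum and, in case (c), all grid points.
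\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-upper}}]
Take $\mathcal V$ from Lemma \ref{lm-net} and $\mathcal A$ from Proposition \ref{prop-dual}. The function $z_{\bb}+\epsilon\|\bb\|_*v$ is nondecreasing, so it is a.e.\ its own quantile function. Therefore
\[
\widetilde R_\rho(\bb,\epsilon)=\sup_{(\sigma,\pi)\in\mathcal A}\Big\{\ip\sigma{z_{\bb}}-\pi+\epsilon\|\bb\|_*\max_{v\in\mathcal V}\ip\sigma v\Big\}.
\]
Since $\|\sigma\|_\infty\le\lambda\|\sigma\|_1\le\lambda\|\sigma\|_q$, the inner maximum lies between $(1-\delta)\|\sigma\|_q$ and $\|\sigma\|_q$. Comparison with \eqref{eq-dual} gives the two inequalities. The inner maximum is nonnegative, and $\ip\sigma{z_{\bb}}$ is the supremum of $\E[Q\bb^\top\mathbf X]$ over $Q$ with quantile function $\sigma$. Hence every term is convex in $\bb$.
\end{proof}

\section{Proofs of Section \ref{sec-lower}}
All the lower bounds use one embedding of a cube into the set of nondecreasing probability densities. For $x\in[0,1]^m$, let
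\[
\mu(x)=\frac1m\sum_{i=1}^mx_i(1-x_i),\qquad y(x)=(x_1,1-x_1,\dots,x_m,1-x_m).
\]

\begin{lemma}\label{lm-cube}
Let $\lambda\ge2$, let $m\ge q\log\lambda$ be an integer, and put $\gamma=(\log\lambda)^2/(10^4(p-1)m^2)$. There are $\Lambda\ge1$ and an affine map $x\mapsto\sigma_x$ on $[0,1]^m$ such that:
\begin{itemize}
\item[(i)] each $\sigma_x$ is a nondecreasing probability density, bounded by $\lambda$ and constant on each of $4m+1$ fixed intervals;
\item[(ii)] $\|\sigma_x\|_q\le(1-\gamma\mu(x))\Lambda$, and $\|\sigma_x\|_q=\Lambda$ for $x\in\{0,1\}^m$;
\item[(iii)] there are nondecreasing two-valued functions $\xi_1,\dots,\xi_{2m}$ with $\ip{\sigma_x}{\xi_j}=y_j(x)$.
\end{itemize}
For fixed rational $p$ and integer $\lambda$, the map can be chosen with rational data computable in time polynomial in $m$, and $\Lambda$ can be approximated in time polynomial in $m$ and the number of digits.
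\end{lemma}

\begin{proof}
Choose $b$ with $\log\lambda/(6m)\le\log b\le\log\lambda/(3m)$. Put $r=b^q$ and $a=(b-1)/(b+1)$. Then $1<b\le r\le e^{1/3}<1.4$ and $b(1-a)=1+a\le b$. For $j=1,\dots,2m$, let $I_j=(1-r^{1-j},1-r^{-j})$. Define
\[
s_x=\begin{cases}
b^j(1-ay_j(x))&\text{on the left half of }I_j,\\
b^j(1+ay_j(x))&\text{on the right half of }I_j,\\
b^{2m+1}&\text{on }(1-r^{-2m},1).
\end{cases}
\]
This function is nondecreasing, and $1\le s_x\le b^{3m}\le\lambda$. Its integral over each $I_j$ does not depend on $x$. So $\sigma_x=s_x/\|s_x\|_1$ is affine in $x$ and satisfies (i).

If $u_j$ is the midpoint of $I_j$, then $\ip{\sigma_x}{\id_{(u_j,1)}}=d_j+e_jy_j(x)$ with constants $d_j$ and $e_j>0$. Thus $\xi_j=(\id_{(u_j,1)}-d_j)/e_j$ satisfies (iii).

For (ii), put $\chi(t)=((1+at)^q+(1-at)^q)/2$ and $\varphi(t)=\chi(t)+\chi(1-t)$. Since $|I_j|b^{jq}=r-1$,
\[
\|s_x\|_q^q=r+(r-1)\sum_{i=1}^m\varphi(x_i).
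\]
As $\varphi(0)=\varphi(1)$, this has the same value $A$ at all vertices of the cube. Let $\Lambda$ be the corresponding value of $\|\sigma_x\|_q$; it is at least $\|\sigma_x\|_1=1$. We have $\varphi(0)\le1+r\le2.4$ and $(r-1)m\ge m\log b\ge(\log2)/6>1/9$. Hence $A\le15(r-1)m$.

One of $(1\pm at)^{q-2}$ is at least one, so $\chi''\ge q(q-1)a^2/2$ and $\varphi''\ge q(q-1)a^2$. It follows that $\varphi(t)\le\varphi(0)-q(q-1)a^2t(1-t)/2$ on $[0,1]$. Therefore
\[
\frac{\|\sigma_x\|_q}\Lambda\le\Big(1-\frac{q(q-1)a^2}{30}\mu(x)\Big)^{1/q}\le1-\frac{a^2}{30(p-1)}\mu(x).
\]
Since $a\ge(\log b)/2.4\ge\log\lambda/(15m)$, this proves (ii).

If $q=q_1/q_2$ with integers $q_1,q_2$, take $b=\tau^{q_2}$ for a rational $\tau$ with $O(\log m)$ bits. Then $r=\tau^{q_1}$, so all breakpoints and coefficients are rationals of polynomial length. The formula for $\|s_x\|_q^q$ gives the approximation of $\Lambda$.
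\end{proof}

Note that $\gamma=\delta\kappa^2/(10^4m^2)$. We also use the Gilbert--Varshamov bound: greedy selection gives a set $\mathcal C_m\subseteq\{0,1\}^m$ with pairwise Hamming distances at least $m/4$ and $|\mathcal C_m|\ge e^{m/8}$. This holds because, by Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube.

\subsection{Proof of Theorem \ref{th-oracle}}
Let $m=\lfloor\kappa/700\rfloor$. The condition on $\delta$ gives $\kappa\ge3\cdot10^4q\log\lambda$. So Lemma \ref{lm-cube} applies, and $\gamma\ge48\delta$. On the compact set $\mathcal K=\{x\in[0,1]^m:\mu(x)\ge1/16\}$ we have
\[
\Lambda_\circ:=\max_{x\in\mathcal K}\|\sigma_x\|_q\le(1-3\delta)\Lambda.
\]
Let $z=z_{\bb}$ for part (i) and $z=0$ for part (ii). Define
\[
f_x(Z)=\ip{\sigma_x}{F_Z^{-1}-z},\qquad\rho_\circ=\max_{x\in\mathcal K}f_x,\qquad\rho_x=\max\{\rho_\circ,f_x\}\quad(x\in\mathcal C_m).
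\]
These are law-invariant convex risk measures and are $\lambda$-Lipschitz in $L^1$, so they lie in $\mathcal R_\lambda$. They are coherent when $z=0$.

\textbf{Step 1: no output is correct for both $\rho_\circ$ and $\rho_x$.} For (i), formula \eqref{eq-dual} gives
\[
R_{\rho_\circ}(\bb,\epsilon)=\epsilon\|\bb\|_*\Lambda_\circ<(1-\delta)\epsilon\|\bb\|_*\Lambda=R_{\rho_x}(\bb,(1-\delta)\epsilon).
\]
For (ii), let $G_0$ be the point mass at $-\theta$, where $\theta=(1-2\delta)\Lambda$. For $\beta\in[0,1]$,
\[
R_{\rho_x}(\beta,\epsilon)=\beta(\epsilon\Lambda-\theta),\qquad R_{\rho_\circ}(\beta,\epsilon)=\beta(\epsilon\Lambda_\circ-\theta).
\]
A correct output for $\rho_x$ satisfies $\widehat\beta\delta\Lambda\le\delta/4$, so $\widehat\beta\le1/4$. Put $\Delta=\theta-\Lambda_\circ\ge\delta\Lambda$. A correct output for $\rho_\circ$ satisfies $\widehat\beta(\Delta+\delta\Lambda_\circ)\ge\Delta-\delta/4$, so $\widehat\beta\ge3/8$.

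\textbf{Step 2: a query detects at most one $x$.} Suppose that $f_x(Z)$ and $f_{x'}(Z)$ both exceed $\rho_\circ(Z)$, for distinct $x,x'\in\mathcal C_m$. Since $f_x(Z)$ is affine in $x$, so does $f_{(x+x')/2}(Z)$. But the midpoint has at least $m/4$ coordinates equal to $1/2$, and so lies in $\mathcal K$. This contradicts the definition of $\rho_\circ$.

\textbf{Step 3: counting.} Fix an oracle for $\rho_\circ$. Wherever $\rho_x(Z)=\rho_\circ(Z)$, its answer is also valid for $\rho_x$, because $\rho_x\ge\rho_\circ$. Let the oracle for $\rho_x$ give that answer. Consider an algorithm that makes at most $T$ queries, and fix its random seed. By Step 2, its runs on $\rho_\circ$ and $\rho_x$ coincide for all but at most $T$ points $x\in\mathcal C_m$. When the runs coincide, at most one of them succeeds, by Step 1. Averaging over $x$ and the seed gives $2/3+2/3\le1+T/|\mathcal C_m|$. Since $\kappa\ge2\cdot10^4$, we obtain $T\ge e^{m/8}/3\ge e^{\kappa/11200}$. \qed

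\subsection{Proof of Theorem \ref{th-explicit}}
For a nonempty polytope $P\subseteq[0,1]^m$, define $\rho_P(Z)=\max_{x\in P}\ip{\sigma_x}{F_Z^{-1}}$, which lies in $\mathcal R_\lambda$. A nondecreasing step density is a mixture of the densities $\id_{(\alpha,1)}/(1-\alpha)$, where $\alpha$ runs over the left endpoints of its steps. The weight of $\alpha$ is $1-\alpha$ times the jump at $\alpha$, with the initial value counted as the jump at $0$. For $\sigma_x$ these weights are affine in $x$, so $\rho_P$ is a polyhedral CVaR mixture.

Take $G_0$ to be the point mass at $0$ and $\beta=\epsilon=1$, so that $R_{\rho_P}(1,1)=\max_{x\in P}\|\sigma_x\|_q$. By Lemma \ref{lm-cube}, a $\delta$-estimate is
\begin{equation}\label{eq-gap}
\begin{cases}
\text{at least }(1-\delta)\Lambda&\text{if }P\cap\{0,1\}^m\ne\emptyset,\\
\text{at most }(1-3\delta)\Lambda&\text{if }\gamma\mu\ge3\delta\text{ on }P.
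\end{cases}
\end{equation}

\begin{proof}[\textbf{Proof of (i)}]
Take a 3-CNF formula with three literals per clause and $m\ge q\log2$ variables. Represent literals by $x_i$ or $1-x_i$, and let $P$ require the literals of each clause to sum to at least one. Then $P$ contains the center of the cube and every satisfying assignment. If $x\in P$ has no coordinate in $[1/3,2/3]$, each clause has a literal above $2/3$, so rounding $x$ satisfies the formula. For an unsatisfiable formula we therefore have $\mu\ge2/(9m)$ on $P$. Take $\lambda=2$ and a rational $\delta$ of order $m^{-3}$ with $3\delta\le2\gamma/(9m)$. By \eqref{eq-gap}, a $\delta$-estimate decides satisfiability.
\end{proof}

Part (ii) needs a constant gap in $\mu$ in a dimension linear in the number of variables. We can afford subexponentially many constraints, so the standard device of decoding a low-degree extension along lines \citep[cf.][]{BFLS91} is enough.

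\begin{lemma}\label{lm-gap}
From a 3-CNF formula with $\ell$ variables, one can construct in time $2^{o(\ell)}$ a nonempty polytope $P\subseteq[0,1]^m$ with $m=\Theta(\ell)$, described with auxiliary variables, such that the following holds. If the formula is satisfiable, then $P\cap\{0,1\}^m\ne\emptyset$. Otherwise $\mu>1/200$ on $P$.
\end{lemma}

\begin{proof}
Let $s=2^k\ge64$ be minimal with $ks^2/16\ge\ell$. Let $\mathbb F$ be the field with $s$ elements, identified with $\{0,1\}^k$, and fix $H\subseteq\mathbb F$ with $|H|=s/4$. Store each variable as one bit of a function $H^2\to\mathbb F$. By interpolation, such a function extends to a polynomial on $\mathbb F^2$ of total degree less than $s/2$. Fix an injection $E:\mathbb F\to\mathcal C_{8k}$. Give $x$ a block of $8k$ coordinates for each point of $\mathbb F^2$, so that $m=8ks^2=\Theta(\ell)$.

A \emph{word} on a line $D\subseteq\mathbb F^2$ is obtained by applying $E$ to the values of a univariate polynomial of degree less than $s/2$ on $D$. Two distinct words differ in more than $(s/2)(2k)=ks$ coordinates.

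Consider a clause whose variables are stored at $u_1,u_2,u_3\in H^2$, and lines $D_i\ni u_i$. Call a triple of words on $D_1,D_2,D_3$ \emph{allowed} if the clause is satisfied when its $i$th variable is read from the $i$th word. Define $P$ by requiring, for all clauses and all such lines, that $(x|_{D_1},x|_{D_2},x|_{D_3})$ be a convex combination of allowed triples. There are at most $s^{3s/2}=2^{O(\sqrt{\ell\log\ell})}$ triples in each of polynomially many requirements. If linear programming shows that $P$ is empty, replace it by the center of the cube, where $\mu=1/4$.

The encoding of a satisfying assignment meets all the requirements, which proves the first claim. Conversely, suppose that $x\in P$ and $\mu(x)\le1/200$. Let $\bar x$ be a nearest vertex of the cube, so that $\|x-\bar x\|_1\le2m\mu(x)\le m/100$. The $s+1$ lines through a point $u$ partition the other points, and the block of $u$ contributes at most $4k$. So we can fix a line $D_u\ni u$ with
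\[
\|(x-\bar x)|_{D_u}\|_1\le4k+\frac m{100s}<\frac{ks}6.
\]
For a given clause, use the requirement for $D_{u_1},D_{u_2},D_{u_3}$. The $\ell_1$-distance to a vertex is affine on the cube. Hence some allowed triple has total distance less than $ks/2$ from the three restrictions of $\bar x$. Its $i$th word is then the unique word at distance less than $ks/2$ from $\bar x|_{D_{u_i}}$. This word depends only on $u_i$ and not on the clause. Reading the variables from these words satisfies every clause.
\end{proof}

\begin{proof}[\textbf{Proof of (ii)}]
Take $P$ from Lemma \ref{lm-gap}, with $\ell$ large. Choose the free parameter, a rational $\delta$ or an integer $\lambda$, so that $2500m\le\kappa\le5000m$. In both cases $pq\delta\le10^{-9}$. Thus $q\log\lambda=\kappa\sqrt{pq\delta}\le m$, and Lemma \ref{lm-cube} applies. We have $\gamma/200\ge3\delta$, so by \eqref{eq-gap} a $\delta$-estimate decides satisfiability. Since $\mathsf S=2^{o(\ell)}$ and $\kappa=O(\ell)$, the supposed algorithm decides 3-SAT in time $2^{O(c_1\ell)+o(\ell)}$. For small $c_1$ this contradicts ETH.
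\end{proof}

\begin{proof}[\textbf{Proof of (iii)}]
Use $P$, $\lambda=2$ and $\delta$ from (i). Choose a rational $C$ with $(1-3\delta)\Lambda<C<\Lambda$. Since $3\delta\le\gamma/4$, Lemma \ref{lm-cube}(ii) at the center of the cube gives $(1-3\delta)\Lambda\ge1$, so $C>1$. Let $\bar\rho=\max\{\rho_P,H_C\}$.

If the formula is unsatisfiable, then $\|\sigma_x\|_q\le C$ on $P$. By H\"older's inequality, $\ip{\sigma_x}{F_Z^{-1}}\le t+C\|(Z-t)_+\|_p$ for all $t$. So $\bar\rho=H_C$, and \eqref{eq-reg} holds.

Now let the formula be satisfiable, and note that $R_{\bar\rho}=\max\{R_{\rho_P},R_{H_C}\}$. Take $\|\bb\|_*=1$. When $z_{\bb}=0$, the worst-case risk is $\epsilon\Lambda$, so the constant in \eqref{eq-reg} would have to be $\Lambda$. Next let $z_{\bb}=Z=\id_{(1-u,1)}$. For $t<0$ we have $\|Z-t\|_p\ge\max\{|t|,u^{1/p}\}$, and for $t\ge0$ we have $\|(Z-t)_+\|_p=(1-t)_+u^{1/p}$. Hence, for small $u$,
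\[
H_C(Z)\ge\min\{1,(C-1)u^{1/p}\}>2u\ge\rho_P(Z).
\]
For small $\epsilon>0$ the worst-case risk is then $\bar\rho(Z)+C\epsilon$. Since $C\ne\Lambda$, identity \eqref{eq-reg} fails.
\end{proof}

\subsection{Proof of Theorem \ref{th-sdp}}
Let $m=k(k+1)/2$, and index coordinates by pairs $i\le j$. The correlation polytope
\[
\mathrm{COR}_k=\mathrm{conv}\{(b_ib_j)_{i\le j}:b\in\{0,1\}^k\}
\]
has nonempty interior in $\R^m$. We use two published facts. First, every semidefinite lift of $\mathrm{COR}_k$ has size $2^{\Omega(k^{2/13})}$ \citep{LRS15}. Second, a polytope with the origin in its interior and its polar have the same minimal lift size. This follows from the factorization theorem of \citet{GPT13}, since their slack matrices are transposes of each other.

Let $P\subseteq[0,1]^m$ be defined by $x_{ii}+x_{jj}-1\le x_{ij}\le\min\{x_{ii},x_{jj}\}$ for $i<j$. Its integer points are the vertices of $\mathrm{COR}_k$. Take $\rho=\rho_P$ with $\lambda=2$. By Lemma \ref{lm-cube}(ii), there is $g>0$ such that $\|\sigma_x\|_q\le\Lambda-g$ at every non-integer vertex of $P$.

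Let $G_0$ be the law of $\epsilon g(\xi_1,\dots,\xi_{2m})$, which has $n+1$ atoms. For $\bb\in\mathcal D$ we have $\|\bb\|_*=1$ and $z_{\bb}=\epsilon g\sum_j\beta_j\xi_j$. By \eqref{eq-dual},
\[
R_\rho(\bb,\epsilon)=\epsilon\max_{x\in P}\{g\bb^\top y(x)+\|\sigma_x\|_q\}=\epsilon\Lambda+\epsilon g\max_{x\in\mathrm{COR}_k}\bb^\top y(x).
\]
For the second equality, note that a convex function attains its maximum over $P$ at a vertex. Since $0\le\bb^\top y(x)\le1$, the expression in braces is at most $\Lambda$ at a non-integer vertex and at least $\Lambda$ at an integer one.

Now restrict to $\bb=(1+w_1,1-w_1,\dots,1+w_m,1-w_m)/(2m)$ with $w\in[-1,1]^m$. This is an affine slice of $\mathcal D$, on which $2m\,\bb^\top y(x)=\sum_i(1-w_i)+2w^\top x$. A lift of the epigraph therefore gives a lift of the same size of
\[
\Big\{(w,t):w\in[-1,1]^m,\ t\ge\max_{x\in\mathrm{COR}_k}w^\top x\Big\}.
\]
Let $x_0$ be an interior point of $\mathrm{COR}_k$. For small $\zeta>0$, the slice $t=w^\top x_0+\zeta$ projects onto $\zeta$ times the polar of $\mathrm{COR}_k-x_0$. By the two facts above, the lift has size $2^{\Omega(k^{2/13})}=2^{\Omega(n^{1/13})}$. \qed

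\end{document}
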